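\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Go}{\mathcal{G}_{\rm odd}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp conditions on the memory measure for the wave equation with monotone boundary feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the wave equation with the boundary feedback $g(\mu_0u'+\mu*u')$, where $\mu$ is a signed measure with an exponential moment and the slopes of $g$ lie between two positive constants. In every geometry that is exponentially stable without memory, the energy decays exponentially if $\|\mu\|<\mu_0$ and $g$ is odd, or if $\|\mu\|<\mu_0/2$ and $g$ is not necessarily odd. The first inequality is the condition of Cornilleau and Nicaise for linear feedback. We show that both constants are optimal in every dimension $n\ge2$, the first one even among kernels with arbitrarily small Fourier transform. For measures whose Fourier transform vanishes at infinity, we give a necessary and sufficient condition for decay in all these geometries, for all $g$ (or all odd $g$) and all past histories. When it fails, we construct a domain and a smooth $g$ for which there is a time-periodic solution.
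\end{abstract}

\section*{Introduction}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set of class $C^2$. Its boundary is split into $\partial\Omega_N$ and $\partial\Omega_D$, the latter of positive measure. Let $\nu$ be the outer normal and $m$ a $C^1$ vector field with $m\cdot\nu\ge0$ on $\partial\Omega_N$. We study the problem
\[
(S)\quad\left\{\begin{array}{ll}
u''-\Delta u=0&\text{in }(0,\infty)\times\Omega,\\
u=0&\text{on }(0,\infty)\times\partial\Omega_D,\\
\partial_\nu u+m\cdot\nu\;g\Big(\mu_0u'(t)+\displaystyle\int_0^\infty u'(t-s)\,d\mu(s)\Big)=0&\text{on }(0,\infty)\times\partial\Omega_N,\\
u(0)=u_0,\quad u'(0)=u_1&\text{in }\Omega,\\
u'=v_0&\text{on }(-\infty,0)\times\partial\Omega_N.
\end{array}\right.
\]
Throughout, $\mu_0>0$ and $\mu$ is a real Borel measure on $(0,\infty)$ such that
\begin{equation}\label{moment}
\int_0^\infty e^{\alpha s}\,d|\mu|(s)<\infty\quad\text{for some }\alpha>0.
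\end{equation}
Its total variation is $\|\mu\|$. The function $g$ belongs to the class $\G$ of functions for which there are $k_1,k_2$ with
\begin{equation}\label{slopes}
g(0)=0,\qquad 0<k_1\le\frac{g(a)-g(b)}{a-b}\le k_2\quad(a\ne b).
\end{equation}
The odd elements of $\G$ form the class $\Go$. The energy is $E(t)=\frac12\int_\Omega (u')^2+|\nabla u|^2\,dx$.

We call the geometry \emph{admissible} if $(S)$ is exponentially stable for $\mu=0$, $\mu_0=1$, $g=\id$. By \cite[Theorem 3]{CN}, this holds under the following assumptions: $\inf\operatorname{div}m>\sup(\operatorname{div}m-2\lambda_m)$, where $\lambda_m$ is the least eigenvalue of the symmetric part of $\nabla m$; $m\cdot\nu\le0$ on $\partial\Omega_D$; and $m$ does not point out of $\partial\Omega_N$ along the interface, if there is one. All our counterexamples are set on \emph{star-shaped shells}:
\[
\Omega=D\setminus\delta\overline D,\qquad\partial\Omega_N=\partial D,\qquad m(x)=\epsilon x,
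\]
where $0<\delta<1$, $\epsilon>0$, and $D\ni0$ is smooth with $x\cdot\nu>0$ on $\partial D$. These satisfy the assumptions just listed.

Let $\cC$ be $\G$ or $\Go$. We say that $\mu$ is \emph{$\cC$-stable} if, for every admissible geometry and every $g\in\cC$, there are $C,c>0$ such that all solutions satisfy
\begin{equation}\label{decay}
E(t)\le Ce^{-ct}\mathcal E,\qquad \mathcal E:=E(0)+\sup_{T\le0}\int_{T-1}^T\int_{\partial\Omega_N}m\cdot\nu\,v_0^2\,d\sigma\,dt.
\end{equation}

For $g=\id$ and $v_0=0$, Cornilleau and Nicaise \cite{CN} proved exponential decay under \eqref{moment} and $\|\mu\|<\mu_0$. This unified the results on discrete and distributed delays of \cite{NP,NP2}. For linear feedback the total variation is not the decisive quantity: what counts is the positivity of the real part of the Laplace transform of $\mu_0\delta_0+\mu$ (see \cite{MHM,St} and Remark \ref{linear}). Nonlinear delayed feedbacks have been treated by energy methods, for instance in \cite{NPV,BL}, under smallness conditions that involve the growth constants of the nonlinearities.

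We determine how far the condition of \cite{CN} can be improved when the feedback passes through an arbitrary increasing characteristic as in \eqref{slopes}.
\begin{itemize}
\item The measure $\mu$ is $\Go$-stable if $\|\mu\|<\mu_0$, and $\G$-stable if $\|\mu\|<\mu_0/2$ (Theorem \ref{thTV}).
\item Neither constant can be increased (Theorem \ref{thsharp}). A single delay $\mu_1\delta_\tau$ with $\mu_0/2<\mu_1<\mu_0$ is not $\G$-stable, even for $v_0=0$, although it satisfies the hypothesis of \cite{CN}. For every $\theta>0$, some smooth kernel with $\|\mu\|<(1+\theta)\mu_0$ and $\sup|\hat\mu|<\theta\mu_0$ is not $\Go$-stable.
\item Suppose that $\mu$ is a \emph{Rajchman measure}, that is, $\hat\mu(\omega)\to0$ as $|\omega|\to\infty$. This covers all integrable kernels. Then $\mu$ is $\G$-stable \emph{if and only if} there is no odd $\phi\in C_c^\infty(\R)$ such that $\mu_0\phi+\mu*\phi$ has a strict, nondegenerate global maximum at $0$. For $\Go$, the maximum must be that of the absolute value. If such a $\phi$ exists, then $(S)$ has a periodic solution for some star-shaped shell and some smooth $g$ in the class (Theorems \ref{thsuff} and \ref{thper}).
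\end{itemize}
Only the last statement needs the Rajchman property. In Theorem \ref{thper} and Theorem \ref{thsharp}(ii), the domain depends on $\mu$ and the history $v_0$ is the past of the periodic solution. We make no claim there about the smaller family of solutions with $v_0=0$.

Our stability proofs use the multipliers of O'Shea, Zames and Falb \cite{OS,ZF} and the homotopy argument of Megretski and Rantzer \cite{MR}. That only the phase of a multiplier matters is also known \cite{CHL}. Duality for these multipliers was developed by J\"onsson and by Zhang, Carrasco and Heath \cite{ZCH}. The constant $1/2$ corresponds to the phase bound $\pi/6$ at frequency $2\pi/3$ in \cite{ZCH}, and our delay example is related to the discrete-time cycles of \cite{SC}. For one fixed linear system, the multiplier test is exact for a lifted problem with vector-valued nonlinearities \cite{KS}, but it is not necessary for stability with scalar ones \cite{Kh}. Our main point is that a multiplier criterion is exact, with one scalar nonlinearity, for the family of Euclidean wave equations. The proof turns a dual certificate into a domain. It borrows the ideas of prescribing finitely many eigenvalues \cite{CdV} and of thin domain limits \cite{HR}.

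Section 1 contains the facts on measures and multipliers, and Section 2 reduces $(S)$ to an equation on the boundary. Decay is proved in Section 3 and periodic solutions are built in Section 4. Section 5 gives the optimality of the constants and applies the criterion to classical kernels.

Replacing $\mu$ by $\mu/\mu_0$ and $g$ by $g(\mu_0\,\cdot)$, we assume from now on that $\mu_0=1$. We set
\[
K\phi=\phi+\mu*\phi,\qquad K(z)=1+\int_0^\infty e^{-zs}\,d\mu(s).
\]
We write $[r]=r$ if $\cC=\G$ and $[r]=|r|$ if $\cC=\Go$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on the geometry, $\mu$, $k_1$ and $k_2$. We may assume $k_1\le1\le k_2$.

\section{First results}

Let $X$ be the Banach space of real $C^2$ functions $r$ on $\R$ such that $r,r',r''$ vanish at infinity, and let $X_0=\{r\in X:r'(0)=0\}$. The convex cone
\[
\mathcal P=\{r\in X_0:\ r(0)>0,\ r''(0)<0,\ [r(t)]<r(0)\text{ for }t\neq0\}
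\]
is open in $X_0$. A \emph{$\cC$-peak} of $\mu$ is an odd function $\phi\in C_c^\infty(\R)$ such that $K\phi\in\mathcal P$. (The condition $r(0)>0$ follows from the others when $r=K\phi$, since $\int K\phi=0$.)

\begin{remark}\label{open}
There is an odd test function $\phi_1$ with $(K\phi_1)'(0)=1$. Indeed, for $\phi=\epsilon\phi_*(\cdot/\epsilon)$ we have $(K\phi)'(0)\to\phi_*'(0)$ as $\epsilon\to0$. Hence a peak $\phi$ of $\mu$ persists, after adding a small multiple of $\phi_1$, when $\mu$ is mollified at a small scale or multiplied by a number close to $1$.
\end{remark}

A \emph{$\cC$-multiplier} is a nonzero $L\in X^*$ such that $L(r)\ge0$ whenever $[r]\le r(0)$ on $\R$. This is a maximum principle in the sense of Courr\`ege \cite{Co}; it allows derivatives of order two. We can write $L(r)=\sum_{k=0}^2\int r^{(k)}d\varpi_k$ with finite measures $\varpi_k$, which extends $L$ to the space $C_b^2$ of functions bounded together with two derivatives. Using cutoffs, we see that $L(r)\ge0$ for all $r\in C_b^2$ with $|r|\le r(0)$. The \emph{symbol} $M(\omega)=L(e^{i\omega\cdot})$ is continuous and not identically zero. It satisfies
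\[
|M(\omega)|\le C(1+\omega^2),\qquad M(-\omega)=\overline{M(\omega)},\qquad \re M\ge0.
\]
The multiplier is \emph{adapted} to $\mu$ if $M(\omega)K(i\omega)$ is real for all $\omega$. We shall also use the condition
\begin{equation}\label{P}
\inf\{\re K(z):\ \re z\ge0,\ |z|\ge\epsilon\}>0\quad\text{for every }\epsilon>0,
\end{equation}
which clearly holds if $\|\mu\|<1$.

\begin{proposition}\label{pTV}
Assume that $\cC=\Go$ and $\|\mu\|<1$, or that $\cC=\G$ and $\|\mu\|<1/2$. Then there is an adapted $\cC$-multiplier with $M$ bounded and $\inf\re M>0$.
\end{proposition}

\begin{proof}
In the first case take $L(r)=r(0)+\int r\,d\mu$, so that $M(\omega)=\overline{K(i\omega)}$.

In the second case, for a finite measure $\lambda$ on $\R$, let $\eta=\mu-\lambda*\mu$ and let $\check\eta$ be its reflection. The map $\lambda\mapsto(\eta-\check\eta)_+$ has Lipschitz constant at most $2\|\mu\|<1$. Its fixed point $\lambda$ is a positive measure with $\lambda-\check\lambda=\eta-\check\eta$. Moreover
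\[
\|\lambda\|=\tfrac12\|\eta-\check\eta\|\le\|\mu\|(1+\|\lambda\|),
\]
so $\|\lambda\|<1$. Take $L(r)=r(0)-\int r(-s)\,d\lambda(s)$. Then $\re M\ge1-\|\lambda\|$, and $M(\omega)K(i\omega)$ is the Fourier transform of the even measure $\delta_0+\eta-\lambda$.
\end{proof}

\begin{proposition}\label{palt}
Let $\mu\neq0$ be a Rajchman measure without $\cC$-peak. Then there is an adapted $\cC$-multiplier with $\re M(\omega)>0$ for all $\omega\ne0$, and \eqref{P} holds.
\end{proposition}

\begin{proof}
\emph{Existence of $L$.} The space $Y=\{K\phi:\phi\in C_c^\infty(\R)\text{ odd}\}$ does not meet $\mathcal P$. By the Hahn--Banach theorem, some $L\in X_0^*$ vanishes on $Y\cap X_0$ and is positive on $\mathcal P$. Extend it to $X$ by $L(K\phi_1)=0$, so that it vanishes on $Y$. Any $r\in X$ with $[r]\le r(0)$ lies in the closure of $\mathcal P$, so $L$ is a multiplier. Since $\int M(\omega)K(i\omega)\hat\phi(\omega)\,d\omega=0$ for all odd $\phi$, the function $M(\omega)K(i\omega)$ is even, hence real.

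\emph{Positivity of $\re M$.} Suppose that $L(\cos\omega_0\cdot)=0$ with $\omega_0>0$, and put $T=\pi/\omega_0$. Let $r\in C_b^2$ be real, with $r=0$ on $T\Z$ and $r'(0)=0$. Then $|r|\le C|\sin\omega_0t|$ on $\R$ and $|r|\le C\sin^2\omega_0t$ on $[-T/2,T/2]$. Take $\chi\in C_c^\infty(-T/2,T/2)$ with $0\le\chi\le1=\chi(0)$. For $0<2C\epsilon\le1$,
\[
|\cos\omega_0t\pm\epsilon r+C^2\epsilon^2\chi|\le1+C^2\epsilon^2,
\]
and the function inside the modulus takes the value $1+C^2\epsilon^2$ at $0$. Thus $\pm\epsilon L(r)+C^2\epsilon^2L(\chi)\ge0$, and so $L(r)=0$.

Applying this to the real and imaginary parts of $(e^{i\omega t}-e^{-i\omega_0t})(e^{2i\omega_0t}-1)$ gives
\[
M(\omega+2\omega_0)=M(\omega)+ib,\qquad b=2\im M(\omega_0).
\]
So $(M(\omega)+ikb)K(i\omega+2ik\omega_0)$ is real for every integer $k$, and the second factor tends to $1$ as $k\to\infty$. This forces first $b=0$ and then $M(\omega)\in\R$. Hence $K(i\omega)$ is real on an interval, and everywhere by analyticity. So $\mu$ is even, which means $\mu=0$, a contradiction.

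\emph{Proof of \eqref{P}.} On $\re z>0$, $K-1$ is the Poisson integral of a continuous function vanishing at infinity. Thus $K(z)\to1$ as $|z|\to\infty$ in the closed half-plane. There $K$ has finitely many zeros $z_1,\dots,z_p$, counted with multiplicity, and
\[
K(z)=K_0(z)\prod_{l=1}^p\frac{z-z_l}{z+1}.
\]
The factor $K_0$ has a continuous argument which vanishes at infinity and on $[0,\infty)$. For $\omega>0$ we can therefore write $K(i\omega)=\varkappa(\omega)e^{i\vartheta(\omega)}$, with $\varkappa$ real and continuous and
\[
\vartheta(\omega)=\arg K_0(i\omega)+\sum_{l=1}^p\Big(\vartheta_l(\omega)+\arctan\frac1\omega\Big).
\]
Here $\vartheta_l=\arg(\omega+iz_l)\in(0,\pi)$ if $\re z_l>0$, and $\vartheta_l=0$ otherwise. We have $\vartheta\to0$ and $\varkappa\to1$ at infinity, and $\liminf_{\omega\to0}\vartheta\ge p\pi/2$.

The function $\vartheta+\arg M$ is continuous on $(0,\infty)$ with values in $\pi\Z$, and $|\arg M|<\pi/2$. So it is zero, and $|\vartheta|<\pi/2$. Hence $p\le1$. Nonreal zeros come in pairs, so $\varkappa$ does not vanish. Thus $\re K(i\omega)>0$ for $\omega\ne0$, and \eqref{P} follows from the Poisson formula.
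\end{proof}

\section{Well-posedness}

\subsection{The problem without memory}

Fix an admissible geometry. Let $V=\{u\in H^1(\Omega):u=0\text{ on }\partial\Omega_D\}$ and $Z=L^2(\partial\Omega_N,m\cdot\nu\,d\sigma)$. Let $\gamma:V\to Z$ be the trace and $\mathcal A:V\to V'$ the operator of the Dirichlet form. By a solution with boundary condition $\partial_\nu u+m\cdot\nu\,y=0$ we mean a function $u\in C(\R^+;V)\cap C^1(\R^+;L^2(\Omega))$ such that
\[
v:=(\gamma u)'\in L^2_{\rm loc}([0,\infty);Z),\qquad u''+\mathcal Au+\gamma^*y=0.
\]
We put $p=v+y$ and $q=v-y$.

We use the following result of Weiss and Tucsnak \cite{WT}. For $(u_0,u_1)\in V\times L^2(\Omega)$ and $q\in L^2_{\rm loc}([0,\infty);Z)$, there is a unique solution with $y=v-q$, and
\begin{equation}\label{balance}
4E'(t)=\|q(t)\|_Z^2-\|p(t)\|_Z^2.
\end{equation}
Moreover $p=f_0+\Sigma q$, where $f_0$ is the value of $p$ for $q=0$, and $\Sigma$ is the causal translation invariant operator with transfer function
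\begin{equation}\label{Sigma}
\Sigma(z)=2z\gamma(z^2+\mathcal A+z\gamma^*\gamma)^{-1}\gamma^*-I.
\end{equation}
We have $\|\Sigma(z)\|\le1$ for $\re z\ge0$.

The semigroup corresponding to $q=0$ is exponentially stable. So, after decreasing $\alpha$, the function $\Sigma(z)$ is bounded and holomorphic for $\re z>-2\alpha$, and $\|e^{\alpha t}f_0\|_{L^2}^2\lesssim E(0)$. By \eqref{Sigma}, $\Sigma(0)=-I$ and $\Sigma(i\omega)$ is an isometry. Wherever $G(z)=z\gamma(z^2+\mathcal A)^{-1}\gamma^*$ is defined on the imaginary axis,
\begin{equation}\label{Cayley}
\Sigma(z)=(G(z)-I)(G(z)+I)^{-1}.
\end{equation}

\subsection{Reduction to the boundary}

The next lemma is a form of Minty's change of variables. By \eqref{slopes}, the map $R=(\id-g)\circ(\id+g)^{-1}$ has a Lipschitz constant $\rho=\rho(k_1,k_2)<1$.

\begin{lemma}\label{minty}
Let $H$ be a real $L^2$ space and $\Sigma$ a linear operator on $H$ with $\|\Sigma\|\le(1+\rho^{-1})/2$. For $f,e\in H$, the equation
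\[
(I-\Sigma)v+(I+\Sigma)g(v+e)=f
\]
has a unique solution $v=\V(f,e)$. The map $\V$ is Lipschitz, with a constant depending only on $k_1,k_2$. It is continuous with respect to strong convergence of $\Sigma$. If $f=0$, then
\begin{equation}\label{range}
2v=(I+\Sigma)(v-g(v+e)).
\end{equation}
\end{lemma}

\begin{proof}
In the unknown $a=(\id+g)(v+e)$, the equation reads $a=\Sigma R(a)+f+(I-\Sigma)e$. The right-hand side is a uniform contraction in $a$. Identity \eqref{range} is a rearrangement of the equation.
\end{proof}

\begin{proposition}\label{pwp}
For all data with $\mathcal E<\infty$, problem $(S)$ has a unique solution. Its boundary velocity $v$, extended by $0$ to $t<0$, satisfies
\begin{equation}\label{loop}
F(v):=(I-\Sigma)v+(I+\Sigma)g(Kv)=f
\end{equation}
for some $f$ supported in $\R^+$ with $\|e^{\alpha t}f\|_{L^2}^2\lesssim\mathcal E$. Moreover, \eqref{loop} has a unique solution in $L^2_{\rm loc}([0,\infty);Z)$ for every $f$ in this space.
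\end{proposition}

\begin{proof}
The history contributes the term $\zeta=\one_{t>0}\,\mu*v_0$, and $\|e^{\alpha t}\zeta\|_{L^2}^2\lesssim\mathcal E$ by \eqref{moment}. Problem $(S)$ means that $y=g(Kv+\zeta)$, so it is equivalent to $v=\V(f_0,\mu*v+\zeta)$. On $L^2((0,T),e^{-2\beta t}dt;Z)$ we have $\|\Sigma\|\le1$, while convolution by $\mu$ has norm at most $\int e^{-\beta s}d|\mu|$. For large $\beta$ the contraction principle applies, for every $T$. The same argument solves \eqref{loop}. Finally, $f=f_0-(I+\Sigma)\big(g(Kv+\zeta)-g(Kv)\big)$.
\end{proof}

\section{Nonlinear stabilization}

In this section $\|\cdot\|$ and $\|\cdot\|_T$ are the norms of $L^2(\R;Z)$ and $L^2(0,T;Z)$. For $\theta\in[0,1]$, let $F_\theta$ be the operator \eqref{loop} associated with $g_\theta=(1-\theta)\id+\theta g$. These functions are in the same class as $g$, with the same $k_1,k_2$. We begin with two lemmas. The first is the inequality of Zames and Falb, for our class of multipliers.

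\begin{lemma}\label{ZFlem}
Let $L$ be a $\cC$-multiplier, $g\in\cC$, $w\in H^1(\R;Z)$ and $y=g(w)$. Then
\[
k_1\int\re M(\omega)\,\|\hat w\|_Z^2\,d\omega\le\re\int M(\omega)(\hat w,\hat y)_Z\,d\omega.
\]
If $M$ is bounded, this holds for all $w\in L^2(\R;Z)$.
\end{lemma}

\begin{proof}
The function $\tilde g=g-k_1\id$ is nondecreasing. Let $\Gamma$ be its convex primitive with $\Gamma(0)=0$. Put $r(s)=\int(w(t+s),\tilde g(w(t)))_Z\,dt$. Both factors are in $H^1$, so $r\in X$ and $2\pi L(r)=\int M\,(\hat w,\hat y-k_1\hat w)_Z\,d\omega$.

Integrating $(a-b)\tilde g(b)\le\Gamma(a)-\Gamma(b)$ with $a=w(t+s)$, $b=w(t)$ gives $r(s)\le r(0)$. If $g$ is odd, then $\Gamma$ is even, and $a=-w(t+s)$ gives $-r(s)\le r(0)$. Hence $L(r)\ge0$. The last statement follows by density.
\end{proof}

\begin{lemma}\label{hom}
Assume \eqref{P}, and assume that for some $C_0$
\begin{equation}\label{apriori}
\|v\|\le C_0\|F_\theta(v)\|\quad\text{for all }v\in L^2(\R;Z),\ \theta\in[0,1].
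\end{equation}
Then \eqref{decay} holds.
\end{lemma}

\begin{proof}
Say that $\theta$ is \emph{good} if, for some $C$, we have $\|v\|_T\le C\|F_\theta(v)\|_T$ for all $T$ and all $v\in L^2_{\rm loc}([0,\infty);Z)$.

The operator $F_0$ is linear, with transfer function $(1+K(z))I-(1-K(z))\Sigma(z)$. Near $z=0$ this is close to $2I$. In the rest of the half-plane $\re z\ge0$, the quantity $|1+K|-|1-K|$ is bounded below by \eqref{P}. So $F_0$ has a bounded causal inverse, and $0$ is good.

If $\theta$ is good, we may take $C=C_0$. Indeed, the solution $\tilde v$ of $F_\theta(\tilde v)=\one_{(0,T)}F_\theta(v)$ belongs to $L^2$, agrees with $v$ on $(0,T)$, and satisfies \eqref{apriori}. Since $\|F_\theta(v)-F_{\theta'}(v)\|_T\lesssim|\theta-\theta'|\,\|v\|_T$, every $\theta'$ within a fixed distance of a good $\theta$ is good. Hence $1$ is good.

Now let $v,f$ be as in Proposition \ref{pwp}. We have shown that $\|v\|^2\le C\mathcal E$. Apply \eqref{apriori} to $v_T=\one_{t>T}v$. The function $F(v_T)$ vanishes for $t<T$, and $F$ is Lipschitz for the norm $\|e^{\alpha t}\cdot\|$. Therefore
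\[
\|F(v_T)\|\le\|\one_{t>T}f\|+\|e^{\alpha(t-T)}(F(v_T)-F(v))\|\lesssim e^{-\alpha T}\mathcal E^{1/2}+\|e^{\alpha(t-T)}(v-v_T)\|.
\]
In other words $a(T)\le Cb(T)$, where
\[
a(T)=\int_T^\infty\|v\|_Z^2\,dt,\qquad b(T)=e^{-2\alpha T}\mathcal E+\int_0^Te^{-2\alpha(T-t)}\|v\|_Z^2\,dt.
\]
Since $(a+b)'=-2\alpha b\le-\frac{2\alpha}{1+C}(a+b)$, the function $a$ decays exponentially. Hence $\|e^{\beta t}v\|^2\le C\mathcal E$ for some $\beta\in(0,\alpha)$, and the same bound holds for $q=v-g(Kv+\zeta)$. By \eqref{balance}, $E(T)\le C\mathcal E$. By linearity, admissibility and \eqref{balance},
\[
E(2T)\le Ce^{-cT}E(T)+\tfrac12\int_T^{2T}\|q\|_Z^2\,dt,
\]
which gives \eqref{decay}.
\end{proof}

\begin{remark}\label{linear}
If $g=k\id$ with $k>0$, the argument for $F_0$ applies directly to $F$, with $kK$ in place of $K$. So \eqref{P} alone gives \eqref{decay} for all linear feedbacks in all admissible geometries.
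\end{remark}

\begin{theorem}\label{thTV}
Let $\mu$ satisfy \eqref{moment}. If $\|\mu\|<1$, then $\mu$ is $\Go$-stable. If $\|\mu\|<1/2$, then $\mu$ is $\G$-stable.
\end{theorem}

\begin{proof}
We check \eqref{apriori}. Let $f=F_\theta(v)$, $w=Kv$ and $y=g_\theta(w)$. Then $\hat p=\hat f+\Sigma(i\omega)\hat q$ with $\Sigma(i\omega)$ isometric, so
\begin{equation}\label{lossless}
4|\re(\hat v,\hat y)_Z|=\big|\|\hat p\|_Z^2-\|\hat q\|_Z^2\big|\le\|\hat f\|_Z(\|\hat p\|_Z+\|\hat q\|_Z).
\end{equation}
Take the multiplier of Proposition \ref{pTV}. Since $MK$ is real and bounded, Lemma \ref{ZFlem} gives
\[
\|v\|^2\lesssim\|w\|^2\lesssim\int M(\omega)K(i\omega)\re(\hat v,\hat y)_Z\,d\omega\lesssim\|f\|\,\|v\|.\qedhere
\]
\end{proof}

\begin{theorem}\label{thsuff}
A Rajchman measure that satisfies \eqref{moment} and has no $\cC$-peak is $\cC$-stable.
\end{theorem}

\begin{proof}
By Theorem \ref{thTV} we may assume $\mu\neq0$. Take the multiplier of Proposition \ref{palt}. Again we only have to check \eqref{apriori}. As $M$ may be unbounded, we first replace $v$ by a smoother function.

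Let $f=F_\theta(v)$, so that $v=\V(f,\mu*v)$, where $\V$ is associated with $g_\theta$. Let $C_1$ be a Lipschitz constant of $\V$. Choose $\omega_1$ such that $|\hat\mu|\le1/(2C_1)$ outside $[-\omega_1,\omega_1]$, and let $\Pi$ be the Fourier projection on this interval. By contraction there is a unique $\tilde v$ with
\[
\tilde v=\V\big(0,\ \Pi\mu*v+(I-\Pi)\mu*\tilde v\big).
\]
The map $\Pi\mu*v\mapsto\tilde v$ is Lipschitz and commutes with translations. Taking difference quotients shows that $\tilde v\in H^1(\R;Z)$. We also have
\begin{equation}\label{tilde}
\|v-\tilde v\|\lesssim\|f\|,\qquad N:=\|\tilde v\|+\|f\|\lesssim\|\Pi\tilde v\|+\|f\|.
\end{equation}

Put $d=\Pi\mu*(v-\tilde v)$, $w=K\tilde v+d$ and $y=g_\theta(w)$. Then $(I-\Sigma)\tilde v+(I+\Sigma)y=0$. As in \eqref{lossless}, $\re(\hat{\tilde v},\hat y)_Z=0$ almost everywhere. Since $MK$ is real and $\hat d$ is supported in $[-\omega_1,\omega_1]$, Lemma \ref{ZFlem} yields
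\[
\int\re M\,\|\hat w\|_Z^2\,d\omega\lesssim\re\int M\,(\hat d,\hat y)_Z\,d\omega\lesssim\|f\|N.
\]
For $\epsilon\le|\omega|\le\omega_1$, both $\re M$ and $|K|$ are bounded below. For $|\omega|<\epsilon$, we use \eqref{range} and $\|I+\Sigma(i\omega)\|\lesssim\epsilon$. Together these give
\[
\|\Pi\tilde v\|^2\le C\epsilon^2N^2+C_\epsilon\|f\|N.
\]
For small $\epsilon$, this and \eqref{tilde} imply $N\lesssim\|f\|$, and so $\|v\|\lesssim\|f\|$.
\end{proof}

\section{Periodic solutions}

A periodic solution of $(S)$ is understood to have its own past as history. We call it nontrivial if its boundary velocity is not zero. Its energy is then periodic and not identically zero, so \eqref{decay} fails.

The idea is to build a domain whose response to a periodic impulse at the boundary imitates the peak $\phi$. We then choose $g$ so that it produces this impulse when $K\phi$ reaches its maximum. The domain will be a thin rod with a tiny hole.

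\subsection{Domains with prescribed response}

Write $x=(s,x')\in\R\times\R^{n-1}$. Let $\Sp$ be the unit sphere of $\R^n$, with measure $d\varsigma$, and let $|B'|$ be the volume of the unit ball of $\R^{n-1}$. For $A$ close to $1$ in $C^1([-\pi,\pi])$, set
\[
D_A=\{|s|<\pi,\ |x'|^{n-1}<A(s)\}.
\]
Here $x\cdot\nu$ is bounded below by a positive constant on the boundary. So $D_A$ has a radial function $\varrho_A$ on $\Sp$ which is uniformly Lipschitz and depends continuously on $A$ in the uniform norm. The cylinder $D_1$ gives
\[
Z_1=L^2(\Sp,\varrho_1^n\,d\varsigma),\qquad s(\varsigma)=\varrho_1(\varsigma)\varsigma_1,\qquad\psi_j(\varsigma)=\cos(j\,s(\varsigma)).
\]
For $\lambda\in\R^N$, define operators on the complexification of $Z_1$ by
\[
G_\lambda(ij)=i\lambda_j(\,\cdot\,,\psi_j)_{Z_1}\psi_j\quad(1\le j\le N),\qquad G_\lambda(ij)=0\quad(j=0\text{ or }j>N),
\]
and by conjugation for $j<0$. They are skew-adjoint. Let $\Sigma_{\infty,\lambda}(ij)$ be their transforms \eqref{Cayley}.

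\begin{lemma}\label{geom}
Let $\Lambda\subset(\R\setminus\{0\})^N$ be compact. There are star-shaped shells $\Omega_{k,\lambda}$, for $k\ge1$ and $\lambda\in\Lambda$, and identifications of their outer boundaries with $\Sp$, such that:
\begin{itemize}
\item[(i)] $m\cdot\nu\,d\sigma$ is a constant multiple of $\varrho_{k,\lambda}^n\,d\varsigma$, where $\varrho_{k,\lambda}\to\varrho_1$ uniformly on $\Sp\times\Lambda$ as $k\to\infty$;
\item[(ii)] for each $j\in\Z$, the operator $\Sigma_{k,\lambda}(ij)$ given by \eqref{Sigma} is norm continuous in $\lambda$, and it converges in norm to $\Sigma_{\infty,\lambda}(ij)$, uniformly on $\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The cross-section.} For small $\epsilon>0$ let
\[
A(s)=1+\sum_{j\ge1}c_j\cos2js,\qquad c_j=-\frac{\epsilon}{\pi|B'|j\lambda_j}\quad(j\le N),\qquad c_j=\epsilon^{2/3}2^{-j}\quad(j>N).
\]
For $j\ge1$ and $Y\in Z_1$, consider the problem of finding $U\in H^1(-\pi,\pi)$ such that, for all $W\in H^1(-\pi,\pi)$,
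\begin{equation}\label{oneD}
|B'|\int_{-\pi}^\pi A\,(U'\overline W'-j^2U\overline W)\,ds=\epsilon\int_\Sp Y\,\overline{W(\varrho_A\varsigma_1)}\,\varrho_A^n\,d\varsigma.
\end{equation}
When it is uniquely solvable, set $G^A(ij)Y=ij\,U(\varrho_A\varsigma_1)$.

For $A=1$, the number $j^2$ is a simple Neumann eigenvalue of $-A^{-1}(AU')'$, with eigenfunction $\cos js$. By first order perturbation theory, the nearby eigenvalue is
\[
\kappa_j=j^2+\frac{j^2}\pi\int_{-\pi}^\pi(A-1)(\sin^2js-\cos^2js)\,ds+O(\|A-1\|_\infty^2)=j^2(1-c_j)+O(\epsilon^{4/3}).
\]
Its eigenfunction converges to $\cos js$ in $H^1$, and the rest of the resolvent at $j^2$ stays bounded. Hence, for fixed $j$ and uniformly in $\lambda$,
\[
G^A(ij)=\frac{ij\epsilon}{\pi|B'|(\kappa_j-j^2)}\Big((\,\cdot\,,\psi_j)_{Z_1}\psi_j+o(1)\Big)+O(\epsilon)\longrightarrow G_\lambda(ij)\qquad(\epsilon\to0).
\]
Choose $\epsilon=\epsilon_k\le1/k$ such that, for $1\le j\le k$ and $\lambda\in\Lambda$, problem \eqref{oneD} is uniquely solvable and $\|G^A(ij)-G_\lambda(ij)\|\le1/k$.

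\emph{The rod.} Fix $k$. Let $\varrho^h$ be the mollification of $\varrho_A$ on $\Sp$ at scale $h$, and let $D^h$ be the smooth domain with this radial function. Points have zero capacity, because $n\ge2$. So there are smooth functions $0\le\chi_h\le1$, equal to $0$ near the origin and to $1$ for $|x|\ge h$, with $\|\nabla\chi_h\|_{L^2}\le h^2$. Take $\delta_h>0$, independent of $\lambda$, such that $\chi_h=0$ on $\delta_hD^h$. Put
\[
T_h(s,x')=(s,hx'),\qquad\Omega=T_h\big(D^h\setminus\delta_h\overline{D^h}\big),\qquad m(x)=\epsilon x.
\]
This is a star-shaped shell. We identify $\varsigma\in\Sp$ with $T_h(\varrho^h(\varsigma)\varsigma)$. Computing volumes of cones gives $m\cdot\nu\,d\sigma=\epsilon h^{n-1}(\varrho^h)^nd\varsigma$. Consequently $G(ij)Y=ij\,U(\varrho^h\varsigma)$, where $U\in H^1(D^h)$ vanishes on $\delta_hD^h$ and satisfies, for all $W$ of the same kind,
\begin{equation}\label{thin}
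\int_{D^h}\big(\partial_sU\,\partial_s\overline W+h^{-2}\nabla'U\cdot\nabla'\overline W-j^2U\overline W\big)\,dx=\epsilon\int_\Sp Y\,\overline{W(\varrho^h\varsigma)}\,(\varrho^h)^n\,d\varsigma.
\end{equation}

Let $1\le j\le k$. Consider sequences $h\to0$, $\lambda_h\to\lambda$, $Y_h\rightharpoonup Y$, and solutions $U_h$ of \eqref{thin} that are bounded in $L^2$. Testing with $U_h$ shows that $U_h$ is bounded in $H^1$ and that $\|\nabla'U_h\|_{L^2}=O(h)$. The domains $D^h$ are images of the unit ball under radial maps which are uniformly bi-Lipschitz and converge uniformly. After pulling back to the ball, a subsequence converges weakly in $H^1$ and strongly in $L^2$, and its traces converge strongly in $L^2(\Sp)$. The limit is a function $U\in H^1(D_A)$ with $\nabla'U=0$, so $U=U(s)$.

Now test \eqref{thin} with $W(s)\chi_h(x)$, where $W$ is smooth. The term containing $h^{-2}$ is $O(h)$, and in the limit we find that $U$ solves \eqref{oneD}.

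In particular we cannot have $\|U_h\|_{L^2}=1$ and $Y_h\to0$. By the Fredholm alternative, \eqref{thin} is therefore uniquely solvable for small $h$, with a uniform bound. The convergence of traces for every weakly convergent $Y_h$ then shows that $G(ij)\to G^A(ij)$ in norm, uniformly on $\Lambda$. Choose $h=h_k\le1/k$ so that these differences have norm at most $1/k$ for $1\le j\le k$.

This gives (i). It also gives the convergence in (ii), by \eqref{Cayley}, conjugation and $\Sigma(0)=-I$. Finally, for fixed $k$, pull $\Omega$ back to the annulus $\delta_h<|x|<1$ by $x\mapsto T_h(\varrho^h(x/|x|)x)$. The invertible operator $-j^2+\mathcal A+ij\gamma^*\gamma$ then depends norm continuously on $\lambda$, for every $j$. So does $\Sigma(ij)$.
\end{proof}

\subsection{Necessity of the criterion}

\begin{theorem}\label{thper}
Let $\mu$ be a Rajchman measure that satisfies \eqref{moment} and has a $\cC$-peak. For every $n\ge2$, there are a star-shaped shell in $\R^n$ and a smooth $g\in\cC$ for which $(S)$ has a nontrivial periodic solution. Consequently, a Rajchman measure satisfying \eqref{moment} is $\cC$-stable if and only if it has no $\cC$-peak.
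\end{theorem}

\begin{proof}
\emph{Step 1: a periodic peak.} The analytic function $\re K(i\omega)$ tends to $1$ at infinity, so it has finitely many zeros. Choose a large period $T$ such that $\re K(2\pi ij/T)\ne0$ for all $j\ge1$, and periodize the peak $\phi$. Since $K\phi$ and its derivatives decay exponentially, this changes $K\phi$ by $o(1)$ in $C^2([-T/2,T/2])$. We restore $(K\phi)'(0)=0$ by adding a small multiple of the periodization of $\phi_1$ (Remark \ref{open}). After a dilation of time and space, we may assume $T=2\pi$. Write $K_j=K(ij)$.

For $\phi=2\sum\ell^0_j\sin jt$, the condition $(K\phi)'(0)=0$ reads $\sum j\ell_j^0\re K_j=0$. All the weights in this sum are nonzero, and the other peak conditions are open. So we can truncate the series and perturb it to obtain nonzero real numbers $\ell_1^0,\dots,\ell_N^0$ such that
\[
r(t)=2\re\sum_{j=1}^Nr_je^{ijt},\qquad r_j=-i\ell_j^0K_j,
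\]
satisfies
\begin{equation}\label{perpeak}
r(0)>0,\quad r'(0)=0,\quad r''(0)<0,\quad[r(t)]<r(0)\ \text{ for }0<|t|\le\pi.
\end{equation}
Fix $0<\delta<\min|\ell^0_j|$ such that $r^\xi=r+2\sum\xi_j\cos jt$ satisfies \eqref{perpeak} for all $\xi\in\R^N$ with $|\xi|\le\delta$. Let $\mathcal B=\{(\xi,\ell)\in\R^{2N}:|(\xi,\ell)|\le\delta\}$.

\emph{Step 2: the choice of $g$.} Let $H=L^2(\R/2\pi\Z;Z_1)$, with normalized measure in $t$. Let $\W\subset H$ be the space of functions $w=2\re\sum_{j=1}^Nw_je^{ijt}\psi_j$. We use the $w_j\in\mathbb C$ as coordinates. The Fourier multiplier $G_\lambda$ is skew-adjoint on $H$, with range in $\W$. For $w\in\W$, the element $w+KG_\lambda g(w)$ of $\W$ has coordinates
\[
w_j+i\lambda_jK_jY_j(w),\qquad Y_j(w)=\frac1{2\pi}\iint g(w)\,e^{-ijt}\psi_j\,\varrho_1^n\,d\varsigma\,dt.
\]
Consider
\[
w^\xi(t,\varsigma)=\frac{r^\xi(t+s(\varsigma))+r^\xi(t-s(\varsigma))}{2r^\xi(0)},
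\]
which lies in $\W$ and has coordinates $(r_j+\xi_j)/r^\xi(0)$. Its maximum is $1$. It is attained exactly where $t+s\equiv t-s\equiv0$ modulo $2\pi$, and at these points $e^{-ijt}\psi_j=1$ for every $j$. If $\cC=\Go$, we also have $\min w^\xi>-1$.

For small $\eta>0$, let $b_\eta$ be smooth and nondecreasing with bounded derivative, zero on $(-\infty,1-\eta]$ and positive elsewhere. If $\cC=\Go$, replace it by $b_\eta(a)-b_\eta(-a)$; this does not change $b_\eta(w^\xi)$. Put
\[
g=b_\eta+\kappa\id,\qquad c(\xi)=\frac1{2\pi}\iint b_\eta(w^\xi)\,\varrho_1^n\,d\varsigma\,dt>0,\qquad\lambda(\xi,\ell)=\frac{\ell^0+\ell}{r^\xi(0)\,c(\xi)},
\]
where $\kappa>0$, so that $g\in\cC$. The function $b_\eta(w^\xi)$ is nonnegative and supported in $\{w^\xi\ge1-\eta\}$. By compactness, $Y_j(w^\xi)/c(\xi)\to1$ uniformly in $\xi$ if we let first $\kappa\to0$ and then $\eta\to0$. Define
\[
\Psi_\infty(\xi,\ell)=w^\xi+KG_{\lambda(\xi,\ell)}\,g(w^\xi).
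\]
In this limit, the coordinates of $r^\xi(0)\Psi_\infty$ converge uniformly on $\mathcal B$ to
\[
r_j+\xi_j+i(\ell_j^0+\ell_j)K_j=\xi_j+i\ell_jK_j.
\]
This is an invertible real linear map from $\R^{2N}$ to $\mathbb C^N$, because $\re K_j\neq0$. We can therefore fix $\eta$ and $\kappa$ so that $\Psi_\infty$ does not vanish on $\partial\mathcal B$ and has nonzero Brouwer degree on $\mathcal B$.

\emph{Step 3: the exact problem.} Apply Lemma \ref{geom} with $\Lambda=\lambda(\mathcal B)$. The operators $\Sigma_{k,\lambda}(ij)$ define Fourier multipliers $\Sigma_{k,\lambda}$ on $H$. They are isometries for the weight $\varrho_{k,\lambda}^n$, so by (i) their norms on $H$ tend to $1$ uniformly. By (ii), they are strongly continuous in $(k,\lambda)\in(\mathbb N\cup\{\infty\})\times\Lambda$. For large $k$, Lemma \ref{minty} thus gives maps $e\mapsto\V_{k,\lambda}(0,e)$ which are uniformly Lipschitz and continuous in $(k,\lambda)$.

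Let $\Pi$ be the orthogonal projection of $H$ onto $\W$. We claim that
\[
\sup_{\lambda\in\Lambda}\big\|(I-\Pi)\,\mu*(I+\Sigma_{k,\lambda})\big\|\to0\qquad(k\to\infty).
\]
Indeed, this operator is a Fourier multiplier. Its coefficients with $|j|$ large are uniformly small because $\hat\mu(j)\to0$. Each of the others tends to $0$ by (ii), since $I+\Sigma_{\infty,\lambda}=2G_\lambda(G_\lambda+I)^{-1}$ has range in $\W$.

By the claim and \eqref{range}, for large $k$ and $e_0\in\W$ the system
\[
v=\V_{k,\lambda}(0,e),\qquad e=e_0+(I-\Pi)\,\mu*v
\]
is solved by a uniform contraction in $e$. Its solution is continuous in $(k,\lambda,e_0)$, including at $k=\infty$. Take $\lambda=\lambda(\xi,\ell)$ and $e_0=w^\xi+G_\lambda g(w^\xi)$, and set
\[
\Psi_k(\xi,\ell)=e_0-\Pi\,\mu*v\in\W.
\]
For $k=\infty$, the first equation is $v+G_\lambda g(v+e)=0$. The solution is $e=e_0$, $v=-G_\lambda g(w^\xi)$, and we recover the map $\Psi_\infty$ of Step 2. Hence $\Psi_k\to\Psi_\infty$ uniformly on $\mathcal B$, and $\Psi_k$ has a zero for large $k$. At this zero $e=\mu*v$, that is,
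\[
(I-\Sigma_{k,\lambda})v+(I+\Sigma_{k,\lambda})g(Kv)=0.
\]
If $v$ were zero, we would have $e_0=0$. Taking the scalar product with $g(w^\xi)$ would give $(w^\xi,g(w^\xi))_H=0$, which is false. So $v\ne0$.

Finally, feed the periodic input $q=v-g(Kv)$ into the linear problem of Section 2.1 on $\Omega_{k,\lambda}$. That problem is exponentially stable, so it has a unique $2\pi$-periodic solution $u$. Its output is $p=\Sigma_{k,\lambda}q=v+g(Kv)$. The boundary velocity of $u$ is thus $(p+q)/2=v$, and $y=g(Kv)$. So $u$ solves $(S)$. The last assertion follows by combining this with Theorem \ref{thsuff}.
\end{proof}

\section{Examples}

We first show that the constants of Theorem \ref{thTV} are optimal. In both cases below, every linear feedback is exponentially stable in every admissible geometry, by Remark \ref{linear}.

\begin{theorem}\label{thsharp}
Let $n\ge2$.
\begin{itemize}
\item[(i)] Let $\mu=\mu_1\delta_\tau$ with $\tau>0$ and $1/2<\mu_1<1$. There are a spherical shell in $\R^n$ and a smooth $g\in\G$ for which $(S)$ has a nontrivial periodic solution, and also a solution with $v_0=0$ whose energy does not tend to $0$.
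\item[(ii)] Let $0<\theta<1$. There is $k\in C_c^\infty(0,\infty)$ with $\int|k|<1+\theta$ and $\sup|\hat k|<\theta$ such that, for $d\mu=k\,ds$, problem $(S)$ has a nontrivial periodic solution for some star-shaped shell in $\R^n$ and some smooth $g\in\Go$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By scaling, take $\tau=1$. Let $Sa=a(\cdot-1)$, so that $K=1+\mu_1S$. Let $\Omega=\{R<|x|<R+1\}$ and $m=x/(R+1)$. Put $g=\kappa\id+b$, where $b$ is smooth and nondecreasing, equal to $0$ on a neighbourhood of $(-\infty,1-\mu_1]$ and to $1$ on a neighbourhood of $[\mu_1,\infty)$. Such a function exists because $\mu_1>1/2$.

For $a\in L^\infty(\R)$ and $0\le s\le1$, solve by iteration
\[
U(t,s)=\int_{t-s}^{t+s}a(t'-1)\,dt'+\int_0^s\frac{(n-1)(n-3)}{8(R+s')^2}\int_{t-s+s'}^{t+s-s'}U(t',s')\,dt'\,ds'.
\]
Then $u=((R+1)/|x|)^{(n-1)/2}\,U(t,|x|-R)$ is a finite energy solution of the wave equation that vanishes for $|x|=R$. On the outer sphere, $u'=P_Ra$ and $\partial_\nu u=Q_Ra$. Here $P_R$ and $Q_R$ are convolutions by measures carried by $[0,2]$, and they converge in total variation to $1-S^2$ and $1+S^2$ as $R\to\infty$. Hence $D_R=Q_R+\kappa KP_R$ converges to $p_\kappa(S)$, where
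\[
p_\kappa(\xi)=1+\xi^2+\kappa(1+\mu_1\xi)(1-\xi^2).
\]
This polynomial has no zero with $|\xi|\le1$. Indeed $p_\kappa(\pm1)=2$, and elsewhere in the closed disc $\re\frac{1+\xi^2}{1-\xi^2}\ge0$ and $\re(1+\mu_1\xi)>0$. So for large $R$, the operator $D_R$ is invertible in the algebra of finite measures on $[0,\infty)$, and $D_R^{-1}\to p_\kappa(S)^{-1}$. For small $\kappa$, the polynomial has simple zeros near $\pm i$ and a third zero of order $1/\kappa$. By partial fractions, the Taylor coefficients of $1/p_\kappa$ are bounded uniformly for small $\kappa$.

Let $J=[0,1)+3\Z$. Put $a=-D_R^{-1}\one_J$, $v=P_Ra$ and $w=Kv$. On $3$-periodic functions $1+S^2$ is invertible. As $R\to\infty$, the three functions converge uniformly to step functions, whose values on $[0,1)$, $[1,2)$, $[2,3)$ are, up to $O(\kappa)$,
\[
a=(-\tfrac12,-\tfrac12,\tfrac12),\qquad v=(0,-1,1),\qquad w=(\mu_1,-1,1-\mu_1).
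\]
For $\kappa$ small and then $R$ large, we get $b(w)=\one_J$. Hence $Q_Ra+g(w)=D_Ra+\one_J=0$, and $u$ is a nontrivial periodic solution.

To remove the history, we start at time $1$. Put
\[
\zeta=-\mu_1\one_{[1,2)}Sv,\qquad\tilde a=-\kappa D_R^{-1}\zeta,\qquad\tilde v=P_R\tilde a,\qquad\tilde w=K\tilde v+\zeta.
\]
These functions vanish for $t<1$, and $K(\one_{t\ge1}(v+\tilde v))=w+\tilde w$ for $t\ge1$. In the limit $R\to\infty$, the function $\zeta$ is $O(\kappa)$ and is supported in an interval of length one. The bound on the Taylor coefficients then gives $\tilde a=O(\kappa^2)$ and $\tilde w=O(\kappa)$, uniformly in $t$. So for $\kappa$ small and $R$ large we still have $b(w+\tilde w)=\one_J$, and
\[
Q_R(a+\tilde a)+g(w+\tilde w)=(D_Ra+\one_J)+(D_R\tilde a+\kappa\zeta)=0.
\]
Thus the wave associated with $a+\tilde a$ solves $(S)$ for $t\ge1$ with zero history. Since $\tilde a(t)\to0$, it converges in energy to the periodic solution.

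(ii) Let $s_i=2Ni^2+i$ for $1\le i\le N$. The sum $s_i+s_j$ determines $i+j$ and $i^2+j^2$, hence the pair $\{i,j\}$. So each nonzero integer has at most one representation $s_i-s_j$ and at most two representations $s_i+s_j$. By the Salem--Zygmund inequality \cite{SZ}, there are signs $\sigma_i$ such that $\sup_\omega|\sum\sigma_ie^{is_i\omega}|\le C\sqrt{N\log N}$.

Let $\chi\in C_c^\infty(-\frac12,\frac12)$ be even, with $\chi(0)=1$, $\chi''(0)<0$, and $0\le\chi<1$ away from $0$. Set
\[
\mu=\frac{1+\theta/2}N\sum_{i=1}^N\sigma_i\delta_{s_i},\qquad\phi(t)=\sum_{i=1}^N\sigma_i\big(\chi(t+s_i)-\chi(t-s_i)\big).
\]
Then $\phi$ is odd and $K\phi=\sum_{l\in\Z}c_l\,\chi(\cdot-l)$, where
\[
c_0=1+\theta/2,\qquad|c_l|\le1+3(1+\theta/2)/N\quad(l\ne0).
\]
For large $N$, the function $\phi$ is therefore a $\Go$-peak, and $\sup|\hat\mu|<\theta$. Let $k$ be a fine mollification of $\mu$. This increases neither $\|\mu\|$ nor $\sup|\hat\mu|$, and a peak persists by Remark \ref{open}. Theorem \ref{thper} concludes the proof.
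\end{proof}

We end with three applications of the criterion. The first two use the following fact: if $r=K\phi$ with $\phi$ odd, then
\begin{equation}\label{oddness}
t\mapsto r(t)+\int_0^\infty r(t+s)\,d\mu(s)\quad\text{is odd.}
\end{equation}
Indeed, this function is the convolution of $\phi$ with an even measure.

\begin{example}
For Rajchman measures, equality is allowed in Theorem \ref{thTV}. Let $\phi$ be a peak and $r=K\phi$. If $\cC=\Go$, then \eqref{oddness} gives $r(0)=-\int r\,d\mu<\|\mu\|\,r(0)$, so $\|\mu\|>1$. If $\cC=\G$, let $t_*\ne0$ be a maximum point of $\phi$. Then
\[
(1-\|\mu\|)\max|\phi|\le r(t_*)<r(0)\le\|\mu\|\max|\phi|,
\]
so $\|\mu\|>1/2$.
\end{example}

\begin{example}
Let $d\mu=k\,ds$ satisfy \eqref{moment}, with $k$ nonnegative, nonincreasing and convex on $(0,\infty)$. Then $\mu$ is $\G$-stable, \emph{whatever its mass}. Indeed, $k(s)=\int(a-s)_+\,d\varpi(a)$ for a positive measure $\varpi$. If $r=K\phi\in\mathcal P$, differentiating \eqref{oddness} twice at $0$ gives
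\[
0=r''(0)+\int_0^\infty r''(s)k(s)\,ds=r''(0)+\int\big(r(a)-r(0)\big)\,d\varpi(a)<0,
\]
which is absurd. So there is no peak, and Theorem \ref{thsuff} applies.
\end{example}

\begin{example}
Consider the distributed delay $d\mu=a\one_{[0,1]}\,ds$ with $a>0$. Here $\re K(i\omega)=1+a\,\omega^{-1}\sin\omega$. By Remark \ref{linear}, all linear feedbacks are stable for
\[
a<a_*=\Big(\max_\omega\frac{-\sin\omega}\omega\Big)^{-1}\approx4.60.
\]
At $a=a_*$ condition \eqref{P} fails, so Proposition \ref{palt} shows that a $\Go$-peak exists. By Remark \ref{open} it persists for $a$ slightly below $a_*$. For these values, Theorem \ref{thper} gives a periodic solution with a smooth odd $g$, although the linear problem is exponentially stable for every gain.
\end{example}

\end{document}
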